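# Scalable global computation of exceptional points of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that tunes a linear family $A(p)=p_0A_0+\dots+p_{N-1}A_{N-1}$ of $n\times n$ matrices to an exceptional point of order $N$, up to backward error $\varepsilon$. It returns a complex unit vector $p$ and a Jordan chain of length $N$ for a matrix within $\varepsilon$ of $A(p)$. It works for every family with $\|A_j\|\le1$ and every $2\le N\le n$, with no initial guess, spectral gap or transversality assumption. In exact arithmetic it uses $N^{O(1)}\log^3(n/\varepsilon)$ shifted linear solves with thin borders. Earlier scalable methods are local, and earlier global methods for $N=2$ solve eigenproblems of order $n^2$. For families outside an algebraic hypersurface, the output also approximates an exact exceptional point and its Jordan chain, at a cost polylogarithmic in the inverse distance to that hypersurface. The algorithm does not control which exceptional point is found.

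## 1. Introduction

This paper shows that a large parametrized matrix can be steered to within $\varepsilon$ of a Jordan block of prescribed size $N$, from scratch, with a number of linear solves that is polylogarithmic in the dimension. A parameter value $p$ is an *exceptional point* (EP) of order $N$ if $A(p)$ has a Jordan chain

$$A(p)x_0=\lambda x_0,\qquad A(p)x_i=\lambda x_i+x_{i-1}\quad(1\le i<N). \tag{1}$$

We normalize chains by $|x_0|=1$ and $x_0^*x_i=0$ for $i\geq 1$. Hernández, Pick and Johnson [1] showed that, for $N=2$, a few linear solves recover the chain once $p$ is close to an EP. This makes the computation feasible for the sparse matrices of electromagnetism. It leaves open the problem of getting close to an EP in the first place.

We study that problem for families

$$A(p)=p_0A_0+\dots+p_{N-1}A_{N-1},\qquad A_j\in\mathbb C^{n\times n},\quad \|A_j\|\le 1,\quad 2\le N\le n. \tag{2}$$

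Up to scaling there are $N-1$ complex parameters, the least number for which a generic family has an $N$-fold eigenvalue. Our main result (Theorem 1) is that a unit vector $p$ and a chain of length $N$ with backward error $\varepsilon$ can be found for *every* family (2), with $N^{O(1)}\log^3(n/\varepsilon)$ linear solves. These involve only $N^{O(1)}\log(n/\varepsilon)$ different matrices. No condition number enters either bound. For families outside a hypersurface, Theorem 2 converts the backward error into an $O(\varepsilon)$ forward error.

A *linear solve* means solving a square system whose matrix is $A(p)-\lambda I$ bordered by $O(N^2)$ dense rows and columns. If that matrix is singular, the solver returns a null vector. When $A(p)-\lambda I$ is nonsingular, block elimination reduces a linear solve to $O(N^2)$ ordinary shifted solves. Arithmetic, including square roots and comparisons, is exact.

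The algorithm lengthens the chain one vector at a time. In a suitable slice of the $(p,\lambda)$ space, the points carrying a chain of length $k$ form a complex curve, and we seek a point on it where another eigenvalue joins the block. Continuation along the curve can be obstructed by branch points and by failures of the bordering. We deal with this in two steps. In Sec. 2 we construct a function $\theta$ that is small at all such obstructions, unless a longer chain is already at hand. In Sec. 3 we move along the curve in complex time, with speed a high power of $\theta$. This flow approaches the obstructions only slowly, while Cauchy's estimates force it to reach a near-degeneracy in bounded time. A bisection in the time plane finds one in logarithmically many steps. Sec. 4 assembles the algorithm and Sec. 5 counts the work.

The Newton-type methods of Mailybaev [2], of Akinola, Freitag and Spence [3], and of [1] need a good starting point. Nennig, Perrey-Debain and Ghienne [4, 5] reach much further by computing high-order Taylor expansions through bordered solves, and [5] treats higher-order EPs of large sparse problems. Their search is confined to the region where the expansions converge. For $N=2$ there are global methods [6, 7, 8]. These find all EPs rather than one, but they use matrices of order $n^2$ and cost $O(n^6)$ with dense eigensolvers. We know of no earlier method with a worst-case guarantee of polylogarithmically many solves, even for $N=2$.

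Several ingredients are borrowed. The bordered test functions are of the kind used in [3], and the deflated inverse iteration comes from [1]. Adding one equation at a time along a curve is familiar in polynomial system solving [9]. A search over shrinking radii was used by Banks, Garza-Vargas and Srivastava [10] to find one eigenvalue of a fixed matrix. The probability estimate in Theorem 2 follows the approach of Demmel [11] and of Bürgisser, Cucker and Lotz [12].

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm. The letter $c$ denotes an exponent that depends only on $N$, is bounded by a polynomial in $N$, and may change from line to line. The exponents $a,b,m$ are of the same kind but stay fixed once chosen. Factors such as $N!$ are absorbed into $c$-th powers of numbers that are at least $2$. The letter $C$ denotes an absolute constant.

## 2. Describing the curve of Jordan chains

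In this section and the next we fix $0\le k<N$, vectors $u,v\in\mathbb C^n$ of norm at most $2$, and a family

$$F(w)=F_*+\sum_{j=0}^k w_jB_j,\qquad \|F(w)\|\le\tau(w):=(1+|w|^2)^{1/2}\quad(w\in\mathbb C^{k+1}). \tag{3}$$

The shift $\lambda$ will be among the parameters, so the eigenvalue of interest is $0$. Wherever the inverse exists, write

$$\mathcal B=\begin{pmatrix}F&u\\ v^*&0\end{pmatrix},\qquad Z=\mathcal B^{-1}=\begin{pmatrix}G&x\\ y^*&-g_0\end{pmatrix},\qquad g_i=-y^*G^{i-1}x\quad(i\ge1).$$

The identity $\mathcal BZ=I$ gives

$$Fx=g_0u,\qquad FG^ix=G^{i-1}x+g_iu,\qquad v^*x=1,\qquad v^*G=0. \tag{4}$$

Thus $x(\mu)=\sum\mu^iG^ix$ and $g(\mu)=\sum g_i\mu^i$ satisfy $(F-\mu)x(\mu)=g(\mu)u$ and $v^*x(\mu)=1$. For small $\mu\ne0$ it follows that

$$\varphi(\mu):=v^*(F-\mu)^{-1}u=1/g(\mu). \tag{5}$$

Put $\Phi=(g_0,\dots,g_{k-1})$ and $D=\partial\Phi/\partial(w_1,\dots,w_k)$, with $\det D=1$ if $k=0$. Let $h=1/g_k$, and let $s$ be the coefficient of $\mu^k$ in $1/(g_k+g_{k+1}\mu+\cdots)$. Then $g_k^{k+1}s$ is a polynomial in $g_k,\dots,g_{2k}$, so

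$$\Delta=g_k\cdot(g_k^{k+1}s)\cdot\det D$$

is holomorphic wherever $\mathcal B$ is invertible. Define

$$\Omega=\{w:\mathcal B\text{ is invertible and }\Delta\ne0\},\qquad \Gamma=\{w\in\Omega:\Phi=0\},$$
$$\kappa(w)=\max\{2,\ |w|,\ \|Z\|,\ 1/|\Delta|\}.$$

Call a holomorphic function on $\Omega$ *tame* if its norm is at most $\kappa^c$. Since

$$\partial Z/\partial w_j=-Z\operatorname{diag}(B_j,0)Z, \tag{6}$$

the functions $g_0,\dots,g_{2k}$, $D$ and the three factors of $\Delta$ are bounded by $\max(2,\|Z\|)^c$. Hence $h$, $s$, $\det D$, their reciprocals, and $D^{-1}$ are tame.

If $|w'-w|\le\kappa(w)^{-c}$, then $w'\in\Omega$ and $\kappa(w')$ is within a factor $2$ of $\kappa(w)$. This follows from a Neumann series for $Z$ and Cauchy's estimate for $\Delta$. By Cauchy's estimates again, the first and second derivatives of a tame function are tame. We use these facts without further comment.

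For $w\in\Gamma$, Eq. (4) shows that the columns of $X=(x,Gx,\dots,G^{k-1}x)$ form a Jordan chain, and that

$$v^*F^jG^ix=\delta_{ij}\qquad(0\le i,j<k). \tag{7}$$

In particular, $X$ has a left inverse of norm at most $\kappa^c$. Let $\sigma(w)$ be the smallest singular value of the compression of $F(w)/\tau(w)$ to the orthogonal complement of the range of $X$. If $\sigma$ is small, a small perturbation lengthens the chain. The following proposition provides a way to detect this.

**Proposition 1.** *There is an exponent $a$ such that*

$$\theta=(hs^{k+1})^a\det D$$

*has the following property. If $0<\eta\le\frac12$, $w\in\Gamma$ and $\sigma(w)\ge\eta$, then $|\theta(w)|\,\kappa(w)\le\eta^{-c}$.*

Both $\theta$ and $1/\theta$ are tame, and none of the exponents depends on $n$. The proof rests on a resolvent estimate.

**Lemma 1.** *Suppose that $\|F\|\le1$ and that, in an orthonormal basis,*

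$$F=\begin{pmatrix}T&F_{12}\\0&F_{22}\end{pmatrix},$$

*where $T$ is $k\times k$ and strictly upper triangular, and $\sigma_{\min}(F_{22})\ge\eta$ with $0<\eta\le\frac12$. Let $\hat h$ and $\hat s$ be the coefficients of $\mu^{-k}$ and $\mu^0$ in $\varphi(\mu)=v^*(F-\mu)^{-1}u$. Then $|\hat h|,|\hat s|\le\eta^{-c}$. If $\hat h\ne0$, then $\mathcal B$ is invertible and $\|\mathcal B^{-1}\|\le(256/(\eta^2|\hat h|))^c$.*

*Proof.* Let $S=(F-\mu)^{-1}$ with $0<|\mu|\le\eta/2$. We have $\|(T-\mu)^{-1}\|\le2|\mu|^{-k}$ and $\|(F_{22}-\mu)^{-1}\|\le2/\eta$, so $\|\mu^kS\|\le8/\eta$. Therefore $\mu^k\varphi$ is holomorphic and bounded by $32/\eta$ on $|\mu|\le\eta/2$. Cauchy's estimates bound $\hat h$ and $\hat s$.

Let $r=\eta^2|\hat h|/256$, so that $r\le\eta/8$. Schwarz's lemma gives $|\mu^k\varphi|\ge|\hat h|/2$ for $|\mu|\le r$. The bordered matrix of $F-\mu$ has determinant

$$-\varphi\det(F-\mu)=\pm\mu^k\varphi\,\det(F_{22}-\mu),$$

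so it is invertible on this disc. The blocks of its inverse are $S-Suv^*S/\varphi$, $Su/\varphi$, $v^*S/\varphi$ and $-1/\varphi$. They are bounded by $r^{-c}$ on $|\mu|=r$, and hence at $\mu=0$ by the maximum principle. ∎

*Proof of Proposition 1.* Apply Lemma 1 to $F(w)/\tau$, and let $\hat Z$ be the inverse of its bordered matrix. By (5), $h$ and $s$ are the corresponding Laurent coefficients for $F(w)$. Scaling gives

$$h=\tau^{k-1}\hat h,\qquad s=\hat s/\tau,\qquad \|Z\|\le\tau\|\hat Z\|,\qquad hs^{k+1}=\hat h\hat s^{k+1}/\tau^2.$$

Since $|\hat h|$ and $|\hat s|$ are bounded above by a power of $1/\eta$, we can choose $c_0\le c$ so that

$$\Lambda:=\eta^{-c_0}/|hs^{k+1}|\ \ge\ \max\{1/\eta,\ \tau,\ 1/|\hat h|,\ 1/|\hat s|\}.$$

Lemma 1 now gives $\|Z\|\le\Lambda^c$, and so $|\det D|\le\Lambda^c$. Moreover $|\det D|/|\Delta|=|h|^{k+2}/|s|\le\Lambda^c$. Thus $|\det D|\,\kappa\le\Lambda^a$ for some exponent $a$. For this $a$ we obtain $|\theta|\kappa\le\eta^{-c_0a}$. ∎

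## 3. Finding the next degeneracy

In this section we find a point of $\Gamma$ at which $|\theta|\kappa$ exceeds a given number $R$. We assume that $0\in\Gamma$ and $\kappa(0)\le R$.

The tame vector field $Y=(1,-D^{-1}\partial\Phi/\partial w_0)$ annihilates $\Phi$. Fix $m\ge3$ such that the derivative of $\theta$ along $Y$ satisfies $|Y\theta|\le\kappa^{m-2}$ on $\Omega$. Let

$$V=\theta^mY,\qquad \psi=V(1/\theta)=-\theta^{m-2}\,Y\theta.$$

Then, throughout $\Omega$,

$$|w_0\theta|\le|\theta|\kappa,\qquad|\psi|\le(|\theta|\kappa)^{m-2}. \tag{8}$$

So as long as $|\theta|\kappa$ stays bounded, $1/\theta$ grows at most linearly along the flow of $V$, and therefore so does $\kappa$. Set

$$H=(4R)^m,\qquad r_0=2H|\theta(0)|^{-m-1},\qquad M=nH\big(1+|\theta(0)|^{-1}+24Hr_0\big).$$

Note that $\log M\le c\log(nR)$.

We cannot afford to form $Z$, so we probe it with independent uniform sign vectors $\xi_1,\dots,\xi_\nu\in\{\pm1\}^{n+1}$. Let

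$$W=\Big(\frac{w_0\theta}H,\ \frac\psi H,\ \frac wM,\ \frac1{M\Delta},\ \frac{Z\xi_1}M,\ \dots,\ \frac{Z\xi_\nu}M\Big),$$

and let $\|W\|$ be the largest Euclidean norm of these components. Each component is tame.

For $w\in\Omega$, let $\gamma_w(t)$ solve $\gamma'=V(\gamma)$, $\gamma(0)=w$, in complex time. Let $q_w$ be its Taylor polynomial of degree $K$, and let $W_i(w)$ be the Taylor coefficients of $W\circ\gamma_w$. We say that $(w,r)$ *passes* if $\|W_i(w)\|r^i\le1$ for $0\le i\le K$, and that it *fails* otherwise.

> **Algorithm 1** for finding a point where $|\theta|\kappa$ is large.
>
> 1. Set $w\leftarrow0$ and $r\leftarrow r_0$. Perform step 2 for at most $L$ rounds.
> 2. For each $1024$-th root of unity $\zeta$, set $w'\leftarrow w$ and, for $j=0,\dots,512$:
>    - If $\|W(w')\|>1$, return $w'$.
>    - If $(w',r/2)$ fails, set $(w,r)\leftarrow(w',r/2)$ and begin the next round.
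>    - Otherwise set $w'\leftarrow q_{w'}(\zeta r/128)$.
>
> Abort if a point outside $\Omega$ occurs, if a round is exhausted, or after $L$ rounds.

**Proposition 2.** *Fix an exponent $b$. For suitable $K,L,\nu\le c\log(nR)$, with probability at least $1-1/(8N)$ Algorithm 1 returns a point $w$ for which some $\hat w\in\Gamma$ satisfies*

$$|\theta(\hat w)|\,\kappa(\hat w)>R,\qquad|w-\hat w|\le(R\kappa(\hat w))^{-b}.$$

The proof uses three lemmas. Lemma 2 shows that a passed test certifies the Taylor polynomial on a whole disc. Lemma 3 shows that the polynomial follows a true trajectory. Lemma 4 shows that every round makes progress.

Let $Z_i(w)$ be the Taylor coefficients of $Z\circ\gamma_w$. Call $w$ *faithful* if

$$\|Z_i(w)\|\le2\max_l|Z_i(w)\xi_l|\qquad(0\le i\le K).$$

We take $K=\lceil c\log M\rceil$, with this $c$ chosen after all the exponents in the estimates below. The number $\delta$ in Lemma 2 is then smaller than any required power $M^{-c}$.

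**Lemma 2.** *Suppose that $w$ is faithful and $(w,r)$ passes. Then $q=q_w$ maps $|t|\le r/16$ into $\Omega$, and on that disc*

$$\kappa(q)\le8M,\qquad\|W(q)\|\le2,\qquad|q'-V(q)|\le\delta,\qquad|\Phi(q)-\Phi(w)|\le\delta,$$

*where $\delta=2^{-K}M^c$.*

*Proof.* Let $\tilde Z(t)=\sum_{i\le K}Z_i(w)t^i$. On $|t|\le r/2$ we have $|q|\le2M$ and $\|\tilde Z\|\le4M$. The polynomial $\mathcal B(q)\tilde Z-I$ is bounded by $M^c$ there and vanishes to order $K+1$ at $0$. By Schwarz's lemma its norm is at most $2^{-K}M^c\le\frac12$ on $|t|\le r/4$. On that disc, therefore, $\mathcal B(q)$ is invertible, $\|Z(q)\|\le8M$ and $|\Delta(q)|\le M^c$.

Repeat this argument with $\Delta(q)$ and the truncated series of $1/\Delta(\gamma_w)$. It gives $|1/\Delta(q)|\le4M$ on $|t|\le r/8$, so $\kappa(q)\le8M$ there.

Consequently $V(q)$, $W(q)$ and $\Phi(q)$ are bounded by $M^c$ on $|t|\le r/8$. Their Taylor polynomials of degrees $K-1$, $K$ and $K$ are $q'$, $\sum_{i\le K}W_i(w)t^i$ and the constant $\Phi(w)$, respectively. On $|t|\le r/16$ the remainders are at most $2^{-K}M^c$. ∎

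Gronwall's inequality would lose a factor exponential in $M$ in the next lemma. The conserved quantities $\Phi$ reduce the loss to a power of $M$.

**Lemma 3.** *Let $q$ map a disc $|t|\le r\le M$ holomorphically into $\Omega$, with $\kappa(q)\le8M$. Suppose that $|q'-V(q)|\le\delta_1$ and $|w-q(0)|\le\delta_1$, where $\delta_1\le M^{-c}$ for a sufficiently large $c$. Then $\gamma_w$ exists in $\Omega$ on this disc, and $|\gamma_w-q|\le M^{c_1}\delta_1$ for a fixed exponent $c_1$.*

*Proof.* Follow a radius of the disc, and put $e=\gamma_w-q$. Suppose that $|e|\le d$ so far, where $d\le M^{-c}$ is small enough that $\kappa\le16M$ within distance $d$ of $q$. In this proof $O(\cdot)$ hides factors $M^c$.

The zeroth component $V_0=\theta^m$ has a tame reciprocal. Write

$$e=\alpha V(q)+f,\qquad \alpha=e_0/V_0(q),\qquad f_0=0.$$

The function $\Phi(\gamma_w)$ is constant and $(\Phi\circ q)'=O(\delta_1)$, so $\Phi(\gamma_w)-\Phi(q)=O(\delta_1)$. Taylor's formula and $d\Phi\cdot V=0$ give

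$$D(q)(f_1,\dots,f_k)^T=O(\delta_1+d^2).$$

Hence $f=O(\delta_1+d^2)$. It follows that

$$e_0'=dV_0(q)\,e+O(\delta_1+d^2)=\alpha\,(V_0\circ q)'+O(\delta_1+d^2).$$

Differentiating $e_0=\alpha V_0(q)$ now shows that $\alpha'=O(\delta_1+d^2)$. Since $\alpha(0)=O(\delta_1)$, integration gives $|e|\le M^{c_2}(\delta_1+d^2)$ for a fixed exponent $c_2$.

Choose $d=3M^{c_2}\delta_1$. For $\delta_1$ as small as assumed, $d$ is admissible and $d^2\le\delta_1$, so $|e|\le2d/3$. By continuity $|e|$ never reaches $d$. The solution thus continues along every radius and is holomorphic on the disc. ∎

**Lemma 4.** *Suppose that a round starts with a failing pair $(w,r)$, with $r\le r_0$, and visits only faithful points. Then it returns a point or halves $r$.*

*Proof.* By Lemma 2 the round stays in $\Omega$. Suppose it is exhausted. Then every visited point passes at radius $r/2$, so Lemma 2 applies to its polynomial on a disc of radius $r/32$.

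Let $r_*\le4r$ be maximal such that $\gamma_w$ is holomorphic, with values in $\Omega$, on $|t|<r_*$. Consider a grid point $t_j=j\zeta r/128$ with $|t_j|<r_*$, and let $w^{(j)}$ be the corresponding computed point. By induction on $j$, Lemma 3 shows that $\gamma_w$ continues to $|t-t_j|\le r/32$, where

$$|\gamma_w(t)-q_{w^{(j)}}(t-t_j)|\le M^{c_1(j+1)}\delta.$$

Since $j\le512$, our choice of $K$ keeps these errors small enough for Lemma 3. It also gives $\|W(\gamma_w)\|\le3$ on each of these discs.

The interiors of these discs cover $|t|\le r_*$, because $1/128+4\pi/1024<1/32$. Maximality forces $r_*=4r$. Cauchy's estimates then give $\|W_i(w)\|r^i\le3\cdot4^{-i}<1$ for $i\ge1$. Also $\|W_0(w)\|\le1$, since $w$ was not returned. So $(w,r)$ passes, a contradiction. ∎

*Proof of Proposition 2.* Assume first that all visited points are faithful.

*Termination.* The first component of $W_1(0)$ is $\theta(0)^{m+1}/H$, so $(0,r_0)$ fails. Thus Lemma 4 applies in every round.

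If $w$ is faithful and $\|W(w)\|\le1$, then $\kappa(w)\le2M$. By the local existence theorem, $\gamma_w$ then exists on a disc of radius $M^{-c}$, with $\|W(\gamma_w)\|\le M^c$. By Cauchy's estimates $(w,r)$ passes whenever $r\le M^{-2c}$, with $c$ independent of $K$. Since $r_0\le M$, a point is returned within $L=\lceil c\log M\rceil$ rounds.

*The returned point.* The output $w$ is joined to $0$ by at most $512L$ polynomial arcs, of total time length at most $8r_0$. On each arc, Lemma 2 gives

$$\Big|\frac{d}{dt}\frac1{\theta(q)}\Big|\le|\psi(q)|+M^c\delta\le3H.$$

Therefore

$$1/|\theta(w)|\le M/(nH),\qquad|\Phi(w)|\le512L\delta,\qquad\kappa(w)\le8M.$$

Some component of $W(w)$ has norm greater than $1$. If it is one of the first two, then $|\theta(w)|\kappa(w)>4R$ by (8). Otherwise $\kappa(w)>M/n$, and $|\theta(w)|\kappa(w)>H\ge4R$.

The Newton–Kantorovich theorem, applied to $\Phi$ in the variables $w_1,\dots,w_k$, gives $\hat w\in\Gamma$ with $|\hat w-w|\le M^c\delta$. For our choice of $K$ this distance is at most $(R\kappa(\hat w))^{-b}$, and $|\theta|$ and $\kappa$ each change by a factor of at most $2$. Both conclusions follow.

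*Faithfulness.* For a fixed unit vector $f$ and a uniform sign vector $\xi$, we have $\mathbb E|f^*\xi|^2=1$ and $\mathbb E|f^*\xi|^4\le3$. Take $f$ to be a top right singular vector of a fixed matrix $S$. The Paley–Zygmund inequality gives

$$\Pr\{|S\xi|\ge\|S\|/2\}\ge3/16. \tag{9}$$

A visited point is determined by the pairs $(\zeta,j)$ selected in the earlier rounds and by the current pair. The polynomials $q_w$ do not involve the probes. So all possible visited points belong to a list of at most $2^{20L+1}$ points that is independent of the probes. The probability that some point of $\Omega$ on this list is unfaithful is at most

$$2^{20L+1}(K+1)(13/16)^\nu.$$

This is at most $1/(8N)$ for a suitable $\nu\le c\log M$. ∎

## 4. Computing the Jordan chain

In this section we build the chain in $N$ stages. Write $z=(p,\lambda)\in\mathbb C^{N+1}$, and start with

$$\mathcal F(z)=\frac{A(p)-\lambda I}{2\sqrt{N+1}},\qquad\eta=\frac{\varepsilon}{200n^4}.$$

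Initially $\|\mathcal F(z)\|\le|z|/2$. The algorithm adds small low-rank terms, linear in $z$, to $\mathcal F$. At the start of stage $k$ it holds a unit vector $z_*$ and matrices $U,T$ with

$$\mathcal F(z_*)U=UT,\qquad U^*U=I_k,\qquad T\text{ strictly upper triangular},\qquad|T_{i,i+1}|\ge\eta. \tag{10}$$

For $k=0$ any unit vector $z_*$ will do.

We use the following *deflated inverse iteration*. Given $F$ and $U$, let $P^\perp=I-UU^*$, and let $F_{22}$ be the compression of $F$ to the range of $P^\perp$. Solve

$$\begin{pmatrix}F&U\\U^*&0\end{pmatrix}\begin{pmatrix}f\\ f'\end{pmatrix}=\begin{pmatrix}\xi\\0\end{pmatrix}$$

for $O(\log N)$ random sign vectors $\xi$, and normalize the longest $f$. Before normalization, $f=F_{22}^{-1}P^\perp\xi$. By (9), with probability at least $1-1/(8N)$ we obtain a unit vector $f\perp U$ with

$$|P^\perp Ff|\le2\sqrt n\,\sigma_{\min}(F_{22}). \tag{11}$$

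If the system is singular, a null vector supplies $f$ with $P^\perp Ff=0$.

> **Algorithm 2** for lengthening the chain (stage $k$).
>
> 1. Put $F_*=\mathcal F(z_*)$ and run deflated inverse iteration. If $|P^\perp F_*f|\le4\sqrt n\,\eta$, go to step 6.
> 2. Among the four pairs $u=Ue_k\pm P^\perp F_*f$, $v=Ue_1\pm f$, choose one for which, at $F_*$, the matrix $\mathcal B$ is invertible, $|h|\ge\eta^k$ and $|s|\ge1$. Omit $Ue_k$ and $Ue_1$ if $k=0$.
> 3. Choose orthonormal $d_0,\dots,d_k\perp z_*$. Add $\omega u\sum_{j=1}^k(d_j^*z)\,v^*F_*^{j-1}$ to $\mathcal F(z)$, and put $F(w)=\mathcal F(z_*+\sum w_jd_j)$. Choose $\omega\in\{0,\eta,\dots,k\eta\}$ to maximize $|\det D(0)|$.
> 4. Run Algorithm 1, with $R=\eta^{-c}$ at least as large as $\kappa(0)$ and the bound in Proposition 1. Call the output $w$.
> 5. Set $z_*\leftarrow(z_*+\sum w_jd_j)/\tau(w)$. Obtain $U$ from $X(w)$ by Gram–Schmidt. Compute a new $f$ by deflated inverse iteration for $\mathcal F(z_*)$ and $U$.
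> 6. Set $U\leftarrow(U,f)$. Let $T$ be the strictly upper triangular part of $U^*\mathcal F(z_*)U$, with each superdiagonal entry of modulus less than $\eta$ replaced by $\eta$. Subtract $(z_*^*z)\,(\mathcal F(z_*)U-UT)U^*$ from $\mathcal F(z)$.

**Theorem 1.** *Let $A(p)$ be any family (2), let $0<\varepsilon<1$, and put $\ell=\log_2(n/\varepsilon)$. In exact arithmetic, with probability at least $1/2$, the stages $k=0,\dots,N-1$ and a final rescaling produce*

- *a unit vector $p\in\mathbb C^N$ and a number $\lambda\in\mathbb C$,*
- *a matrix $U\in\mathbb C^{n\times N}$ with orthonormal columns, and*
- *a strictly upper triangular $T$ whose superdiagonal entries are all nonzero,*

*such that*

$$\|A(p)U-U(\lambda I+T)\|\le\varepsilon. \tag{12}$$

*The computation uses $N^{O(1)}\ell^3$ linear solves, with $N^{O(1)}\ell$ different matrices. It also uses $N^{O(1)}\ell^3$ products of the $A_j$ or $A_j^*$ with vectors, and $N^{O(1)}n\ell^4$ further operations.*

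Let $E=-(A(p)U-U(\lambda I+T))U^*$. Then $\|E\|\le\varepsilon$, and $U$ maps the normalized Jordan chain of $T$ to a normalized chain (1) of $A(p)+E$. Since (12) can be checked, an unsuccessful run is detected and can be repeated.

We first show that steps 2 and 3 give a well-conditioned starting point, and then prove the theorem. The operation count is in Sec. 5.

**Lemma 5.** *Suppose that (10) holds, that $\|\mathcal F(z)\|\le|z|$ throughout the stage, and that the compression $F_{22}$ of $F_*$ has $\sigma_{\min}(F_{22})\ge\eta$. Then step 2 succeeds, and after step 3 we have $0\in\Gamma$ and $\kappa(0)\le\eta^{-c}$.*

*Proof.* Let $\iota_1,\iota_2$ be the signs in $u$ and $v$. For $k\ge1$, the block triangular form of $F_*$ gives

$$\varphi(\mu)=e_1^*(T-\mu)^{-1}e_k+\iota_1\chi(\mu)+\iota_1\iota_2\,f^*(F_{22}-\mu)^{-1}F_{22}f,$$

where $\chi$ does not depend on the signs. The coefficient of $\mu^{-k}$ in the first term is $-\prod_iT_{i,i+1}$, which has modulus at least $\eta^k$. The last term is holomorphic at $0$, with value $\iota_1\iota_2$.

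We can therefore choose $\iota_1$ so that the coefficient of $\mu^{-k}$ in $\varphi$ has modulus at least $\eta^k$. We can then choose $\iota_2$ so that the constant coefficient has modulus at least $1$. For $k=0$ both coefficients equal $\pm1$. Lemma 1 shows that $\mathcal B$ is invertible and $\|Z\|\le\eta^{-c}$. By (5), $\Phi(0)=0$ and the two coefficients are $h$ and $s$.

Applying (6) to $F-\mu$ gives $\partial g(\mu)/\partial w_j=y(\mu)^*B_jx(\mu)$, where $y(\mu)^*u=1$. Step 3 adds $\omega uv^*F_*^{j-1}$ to $B_j$ for $1\le j\le k$. By (7), this adds $\omega\mu^{j-1}$ to the derivative, modulo $\mu^k$. Thus $D(0)$ is replaced by $D(0)+\omega I$.

The determinant of this matrix is monic of degree $k$ in $\omega$, so its $k$-th finite difference with spacing $\eta$ is $k!\,\eta^k$. One of the allowed values therefore gives $|\det D(0)|\ge(\eta/2)^k$. Finally,

$$1/|\Delta(0)|=|h|^{k+2}/(|s|\,|\det D(0)|)\le\eta^{-c}.\qquad∎$$

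*Proof of Theorem 1.* There are at most $3N$ calls to randomized procedures. Each uses fresh random signs and fails with probability at most $1/(8N)$. Assume that none fails.

We show by induction that each stage establishes (10) for $k+1$ and changes $\mathcal F(z)$ by at most $11n^2\eta|z|$. The total change is then at most $11n^3\eta|z|\le|z|/2$. This maintains $\|\mathcal F(z)\|\le|z|$, and hence (3).

Suppose that step 1 does not jump to step 6. Then (11) gives $\sigma_{\min}(F_{22})\ge\eta$, and Lemma 5 applies. The vectors $d_j$ exist because $k+1\le N$. Step 3 changes $\mathcal F(z)$ by at most $4n^2\eta|z|$. By Propositions 1 and 2, step 4 returns a point within $(R\kappa(\hat w))^{-b}$ of some $\hat w\in\Gamma$ with $\sigma(\hat w)<\eta$.

At $\hat w$, Gram–Schmidt gives an orthonormal basis of an invariant subspace on which $F/\tau$ is strictly upper triangular. The matrix $X$ is tame and $X(\hat w)$ has a left inverse of norm at most $\kappa(\hat w)^c$. So passing from $\hat w$ to $w$ changes both this basis and $F/\tau$ by at most $\kappa(\hat w)^c|w-\hat w|$. Since $R\ge1/\eta$, a sufficiently large exponent $b$ ensures that in step 5

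$$\|\mathcal F(z_*)U-UT'\|\le\eta,\qquad\sigma_{\min}(F_{22})\le2\eta,$$

where $T'$ is the strictly upper triangular part of $U^*\mathcal F(z_*)U$.

By either route, then, step 6 begins with $\|\mathcal F(z_*)U-UT'\|\le\eta$ and $|P^\perp\mathcal F(z_*)f|\le4\sqrt n\,\eta$. Adjusting the superdiagonal costs at most $2\eta$. The correction in step 6 therefore has norm at most $7\sqrt n\,\eta|z|$, and it makes (10) exact. This completes the induction.

Write the final $z_*$ as $(p,\lambda)$, return to the original family, and multiply $T$ by $2\sqrt{N+1}$. Then

$$\|(A(p)-\lambda I)U-UT\|\le22\sqrt{N+1}\,n^3\eta\le\tfrac12.$$

The first column gives $|\lambda|\le\sqrt N|p|+\frac12$. Since $|p|+|\lambda|\ge1$, we get $|p|\ge1/(4\sqrt N)$. Dividing $p$, $\lambda$ and $T$ by $|p|$ leaves a residual of at most $176n^4\eta\le\varepsilon$. ∎

Theorem 1 is a backward error statement. For special families its output may lie near a semisimple crossing, or far from any exact degeneracy. The next theorem, proved in the Appendix, shows that this is rare. We give the space $\mathbb C^{Nn^2}$ of families its Frobenius norm.

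**Theorem 2.** *There is a hypersurface $\Sigma\subset\mathbb C^{Nn^2}$ of degree at most $(2n)^{N+3}$ with the following properties.*

*(a) Suppose that a family (2) has distance at least $\rho\in(0,1]$ from $\Sigma$, and that $\varepsilon'=(2N/\rho)^{CN^2}\varepsilon\le1$. Then every output as in Theorem 1 has $(p,\lambda)$ within $\varepsilon'$ of a pair $(p^\circ,\lambda^\circ)$ such that $A(p^\circ)$ has exactly one Jordan block at $\lambda^\circ$, of size $N$. Up to a common phase, the computed chain vectors approximate its normalized chain with relative error at most $\varepsilon'$.*

*(b) Let $0<\alpha,\beta\le\frac12$. A family drawn uniformly from any ball of radius $\alpha$ has distance at least $\alpha\beta(2n)^{-N-7}$ from $\Sigma$ with probability at least $1-\beta$.*

Consider any ball of radius $\alpha\le\frac12$ consisting of families (2). For all but a fraction $\beta$ of them, an exact EP and its chain can therefore be computed to forward accuracy $\varepsilon$ with $N^{O(1)}\log^3(n/(\alpha\beta\varepsilon))$ linear solves.

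## 5. Implementation

In this section we verify the operation count in Theorem 1. The accumulated correction to $\mathcal F(z)$ has rank $O(N^2)$ and is stored in factored form. With one extra unknown for each rank-one term, every system above becomes a linear solve in the sense of Sec. 1.

The main task is to compute $q_w$ and the $W_i(w)$. We work with power series modulo $t^{K+1}$. Given $q(t)$ with $q(0)=w$ and a vector series $f(t)$, we find $Z(q(t))f(t)$ by matching coefficients. This takes $K+1$ solves with the single matrix $\mathcal B(w)$, together with $N^{O(1)}K$ matrix–vector products and $N^{O(1)}nK^2$ other operations.

By the definition of the $g_i$ and by (6), $N^{O(1)}$ such applications give $g_0,\dots,g_{2k}$ and the Jacobian of $\Phi$ along $q$. Series arithmetic with scalars and $k\times k$ matrices then gives $\Delta(q)$, $\theta(q)$ and $V(q)$. The Picard step

$$q\leftarrow w+\int_0^tV(q)\,dt$$

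gains one order, so $K$ steps give $q_w$. The series of $\psi$ is the derivative of the series of $1/\theta$, for which we carry one extra order. The probes require $\nu$ more applications of $Z$.

Each visited point thus costs $N^{O(1)}\ell^2$ solves with one matrix, as many products, and $N^{O(1)}n\ell^3$ other operations. All stages together visit $N^{O(1)}\ell$ points. The remaining steps of Algorithm 2 take $N^{O(1)}$ solves and products and $N^{O(1)}n$ other operations. This proves the stated bounds.

For example, suppose that $N$ is fixed, products cost $O(n)$, and a solve costs $O(n^{3/2})$, as with nested dissection on a two-dimensional grid. The total is then $n^{3/2}$ times a power of $\log(n/\varepsilon)$. The constants and the exponents of $N$ were chosen to simplify the proofs and are large. We have not tested the method numerically or analyzed it in floating point.

## 6. Concluding remarks

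For linear families with complex parameters, locating an EP of order $N$ up to backward error takes only $N^{O(1)}$ times polylogarithmically many linear solves. The hypothesis of [1] that a nearby EP is already known can thus be removed, for every block size.

The homogeneous form (2) allows $p_0=0$. This is unavoidable, since an affine family may have no finite degeneracy. Suppose, however, that every unit combination of $A_1,\dots,A_{N-1}$ has distance at least $d>\varepsilon$ from the matrices with an $N$-fold eigenvalue. Then (12) implies $d(1-|p_0|)\le|p_0|+\varepsilon$, so $|p_0|\ge(d-\varepsilon)/(1+d)$. Dividing by $p_0$ solves the problem for $A_0+\sum_{j\ge1}p_jA_j$, with only polylogarithmic dependence on $1/d$.

Our results do not cover real parameters, nonlinear eigenproblems, or the search for an EP in a prescribed region.

## Appendix

Here we prove Theorem 2. Write $z=(z_0,\dots,z_N)=(p,\lambda)$ and

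$$\det(A(p)-\lambda I-\mu I)=\sum_i\chi_i\,\mu^i.$$

**The hypersurface.** Let $\mathcal Y$ be the set of matrices for which $0$ has algebraic multiplicity at least $N$. It is irreducible, because it is swept out by conjugating the linear space of block triangular matrices with a strictly upper triangular leading $N\times N$ block. At $J_N\oplus I$, where $J_N$ is the nilpotent Jordan block, the differentials of $\chi_0,\dots,\chi_{N-1}$ with respect to the matrix are independent. To see this, vary the last row of $J_N$. So $\mathcal Y$ has codimension $N$.

Consider the closed set

$$\mathcal I=\{(A,[z])\in\mathbb C^{Nn^2}\times\mathbb P^N:A(p)-\lambda I\in\mathcal Y\}.$$

It has no point with $p=0$. Where $p_j\ne0$, solving for $A_j$ identifies it with $\mathbb C^N\times\mathcal Y\times\mathbb C^{(N-1)n^2}$. These charts overlap, so $\mathcal I$ is irreducible of dimension $Nn^2$. Let

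$$Q=\chi_N\,\det\Big(\frac{\partial\chi_i}{\partial z_j}\Big)_{0\le i<N,\ 1\le j\le N}\ \prod_jz_j\prod_{j<l}(z_j-z_l).$$

This polynomial is homogeneous in $z$ and has total degree at most $8n^2$ in $(A,z)$.

It does not vanish identically on $\mathcal I$. Choose $z$ with distinct nonzero coordinates. At $J_N\oplus I$ the last column of the Jacobian is $(0,\dots,0,N\chi_N)^T\ne0$. Choose $A_1,\dots,A_{N-1}$ so that the other columns complete it to a basis. Then choose $A_0$ so that $A(p)-\lambda I=J_N\oplus I$.

Hence $\mathcal I\cap\{Q=0\}$ projects to a proper algebraic subset of $\mathbb C^{Nn^2}$. We use three standard facts about degree, defined as the sum over irreducible components [13]:

- The common zero set of polynomials has degree at most the product of their degrees.
- Taking the closure of a linear projection does not increase degree.
- A proper algebraic set lies in a hypersurface of no larger degree.

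Apply these to $\chi_0=\dots=\chi_{N-1}=Q=0$ in the affine variables $(A,z)$, discarding the component $z=0$. Each $\chi_i$ has degree at most $2n$. The projection therefore lies in a hypersurface $\Sigma$ of degree at most $8n^2(2n)^N\le(2n)^{N+3}$.

Outside $\Sigma$, every solution has $\chi_N\ne0$, so the multiplicity is exactly $N$. It also has $d\chi_0\ne0$, so $A(p)-\lambda I$ has rank $n-1$. Thus there is a single Jordan block.

**The parameters.** Let $E$ be the matrix defined after Theorem 1, and put $A_j'=A_j+\bar p_jE$. Then $(A',[z])\in\mathcal I$ and $\|A'-A\|_F\le\sqrt N\varepsilon<\rho/2$.

Over the open ball of radius $\rho$ about $A$, the projection of $\mathcal I$ is proper and, by the implicit function theorem, locally biholomorphic. It is therefore a covering, and it has a holomorphic section through $(A',[z])$. Because $Q\ne0$, each ratio $z_j/z_l$ with $j\ne l$ omits $0$, $1$ and $\infty$ along this section.

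By the theorems of Montel and Marty, a function omitting these values on a disc of radius $\rho/2$ has spherical derivative at most $C/\rho$ at the center. Apply this at each point of the segment from $A$ to $A'$, taking $z_l$ to be the largest coordinate. The section then has Fubini–Study speed at most $C\sqrt N/\rho$.

Since $|z|\le C\sqrt N$, the value of the section at $A$ has a representative $z^\circ=(p^\circ,\lambda^\circ)$ with $|z^\circ-z|\le CN^{3/2}\varepsilon/\rho$. In particular $|p^\circ|\ge\frac12$. The matrices $F^\circ=A(p^\circ)-\lambda^\circ I$ and $F'=A(p)+E-\lambda I$ satisfy

$$\delta:=\|F'-F^\circ\|\le CN^2\varepsilon/\rho,\qquad\|F^\circ\|\le C\sqrt N.$$

**The chain.** Put $F^\circ$ in unitary block triangular form, with a strictly upper triangular leading $N\times N$ block $T^\circ$ and a trailing block $F^\circ_{22}$, which is absent if $N=n$. Setting a superdiagonal entry of $T^\circ$ to zero makes $d\chi_0=0$. Making $F^\circ_{22}$ singular makes $\chi_N=0$. Either change is realized by a family in $\Sigma$, at no more than twice the Frobenius cost. Hence all $|T^\circ_{i,i+1}|$ and $\sigma_{\min}(F^\circ_{22})$ are at least $\rho/2$.

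Deleting the first column and the $N$-th row leaves a block triangular matrix whose diagonal blocks are these superdiagonal entries and $F^\circ_{22}$. Back substitution gives

$$\sigma_{n-1}(F^\circ)\ge s_0:=(\rho/(CN))^N.$$

Our hypothesis on $\varepsilon$ ensures $\delta\le s_0/2$, so the computed chain satisfies $|x_i|\le(2/s_0)^i$. Let $x_i^\circ$ be the normalized chain of $F^\circ$, with its phase chosen so that $(x_0^\circ)^*x_0\ge0$. Every vector $f$ satisfies

$$|f|\le|(x_0^\circ)^*f|+|F^\circ f|/s_0.$$

Put $f_i=x_i-x_i^\circ$. The component of $x_0$ orthogonal to $x_0^\circ$ has norm at most $\delta/s_0$, so $|f_0|\le2\delta/s_0$. For $i\ge1$,

$$F^\circ f_i=f_{i-1}+(F^\circ-F')x_i,\qquad(x_0^\circ)^*f_i=-f_0^*x_i.$$

Induction gives $|f_i|\le3\delta(2/s_0)^{i+1}$. Since $|x_i^\circ|\ge\|F^\circ\|^{-i}$, part (a) follows.

**The probability.** Let $d=Nn^2$. We use Lelong's volume bounds [14], with volume normalized so that a hyperplane disc of radius $r$ has volume $r^{2d-2}$. The part of $\Sigma$ in any ball of radius $r$ has volume at most $(\deg\Sigma)\,r^{2d-2}$. If the center lies on $\Sigma$, the volume is at least $r^{2d-2}$.

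Let $A$ be uniform in a ball of radius $\alpha$, and let $r>\rho$. If $A$ is within $\rho$ of $\Sigma$, then $\Sigma\cap B(A,r)$ has volume at least $(r-\rho)^{2d-2}$. Averaging over $A$ and using Fubini's theorem gives

$$\Pr\{\operatorname{dist}(A,\Sigma)\le\rho\}\,(r-\rho)^{2d-2}\le(\deg\Sigma)(\alpha+r)^{2d-2}(r/\alpha)^{2d}.$$

Take $r=2d\rho$. For $\rho\le\alpha/(4d^2)$, the probability is then at most $30(\deg\Sigma)\,d^2\rho^2/\alpha^2$. Since $d\le n^3$, the choice $\rho=\alpha\beta(2n)^{-N-7}$ is admissible and makes this at most $\beta$. This proves (b). ∎
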